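# Learning an Entire Separable Convex Penalty Across Regression Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for tuning regression across instances concern finitely many coefficients of penalties fixed in advance. We bound the number of instances needed to learn the penalty itself, among all regularizers $\sum_j\rho(\beta_j)$ with $\rho$ even and convex. This class has infinite pseudo-dimension.

Our main result concerns least squares on Gaussian instances with at most $p$ features, whose covariances and regression vectors vary arbitrarily subject to bounded label variance. Under a clipped validation loss, $O(\log p/\epsilon^2)$ instances suffice to come within $\epsilon$ of every such penalty that does not nearly interpolate the training data. The bound needs a noise floor, a common training size $n$, and 40 validation examples per instance, and it depends doubly logarithmically on the range of penalty scales. It holds for every $n$, including $n\ll p$, with no sparsity, eigenvalue or strong convexity condition. Already for $n=1$, the factor $\log p$ is necessary and interpolating penalties cannot be included.

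For arbitrary instance distributions and normalized convex training losses, we show that $O(\sqrt\kappa\log p/\epsilon^2)$ instances suffice, where $\kappa$ is a mean condition number. This is tight in all three parameters. With bounded data and a fixed Elastic Net term in the objective, it gives $O(\sqrt p\log p/\epsilon^2)$ for both linear and logistic regression.

## 1 Introduction

Ridge regression, the LASSO, the Elastic Net, $\ell_q$ penalties with $q\ge1$, Huber penalties and box constraints all fit a linear model by solving

$$\hat\beta(\rho,P)\in\operatorname*{argmin}_{\beta}\Big[L_P(\beta)+\sum_j\rho(\beta_j)\Big].\tag{1}$$

Here $L_P$ is the training loss of a problem instance $P$, and $\rho$ is a convex function of one variable. In high dimensions the best shape of $\rho$ depends on the distribution of the signal, and it is usually none of the named ones [12, 13]. Someone who solves many related regression problems has data about that distribution. How many problems does it take to learn the function $\rho$?

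Balcan, Nguyen and Sharma [1], following [2], studied this question for $\rho(t)=\lambda_1|t|+\lambda_2t^2$. They showed that the validation loss class has pseudo-dimension $\Theta(p)$ and deduced that $O(p/\epsilon^2)$ instances suffice. Their method counts the algebraic pieces of the loss as a function of $\lambda$, which is not possible when $\rho$ is arbitrary. A covering argument meets a different obstacle. When $p>n$, the objective in (1) can be flat in directions that matter on new data, so close penalties need not give close predictions.

We prove that for Gaussian data, close penalties give close predictions in mean square, in any dimension, as long as they stay away from interpolation. Our contributions are:

- **A stability theorem (Theorem 3.3).** For two convex-penalized least squares problems with Gaussian data, noisy labels and optimal values bounded away from zero, closeness on the training set implies closeness on new data. The bound does not depend on $p$.
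- **A logarithmic sample complexity (Theorem 3.5).** For the Gaussian instances of Assumption 1, $O(\log p/\epsilon^2)$ instances suffice to compete with all non-interpolating penalties in an exponentially wide range of scales. Neither the dependence on $p$ nor the exclusion of interpolation can be removed (Theorem 3.6).
- **A tight distribution-free bound (Theorems 4.1 and 4.2).** For normalized convex training losses and mean condition number $\kappa$, the worst-case sample complexity is $\Theta(\sqrt\kappa\log p/\epsilon^2)$.
- **Linear and logistic regression with bounded data (Corollary 4.3).** Under the boundedness assumptions of [1], the whole penalty can be learned from $O(\sqrt p\log p/\epsilon^2)$ instances. This is below the bound of [1] for two coefficients. For the squared loss, the exponent $1/2$ is optimal.

### 1.1 Related work

**Data-driven algorithm design.** Pseudo-dimension bounds for bilevel tuning with piecewise polynomial objectives appear in [4, 5]. They grow at least linearly in both the number of hyperparameters and the model dimension. Logistic regression is revisited in [6], and computational questions are studied in [7]. The closest work to Section 3 is by Balcan, Goyal and Sharma [3]. They tune ridge, LASSO and Elastic Net coefficients with i.i.d. examples inside each task, and their bounds for sub-Gaussian data do not grow with $p$ once $n=\tilde\Omega(p)$. We assume Gaussian data, but we learn a function and allow every $n$. Feng and Simon [8] treat finitely many penalty parameters on a single dataset.

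**Learning regularizers.** For inverse problems with a fixed forward operator, Alberti et al. [9, 10] combine stability of minimizers with covers of compact families of regularizers. Leong et al. [11] use covers of convex bodies to learn a regularizer under a single-level objective. Section 4 follows the same general plan, starting from Bronshtein's entropy bound [19]. Our cover is invariant under rescaling and gives matching bounds.

**High-dimensional regression.** Our stability proof builds on the Stein calculus of Bellec and coauthors. It uses derivative formulas for penalized estimators [14, 15] and the second-order Stein identity [17]. The idea of relating the residuals of two estimators to their errors appears in [16]. Those works estimate the risks of given estimators, mainly with $p/n$ bounded and under curvature or sparsity conditions. Our new step is to apply Stein's identity to differences of *normalized* residuals and errors, which cancels the cross terms exactly. Our learner estimates each link of a chain by a robust mean, as in Bartl and Mendelson [18].

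## 2 Problem setting

An instance $P=(X,y,X_{\rm val},y_{\rm val})$ has $n$ training examples, $m$ validation examples and at most $p$ features. Different instances may have different features. An instance determines a convex training loss $L_P\ge0$ and a validation loss $\ell_P$ with values in $[0,1]$. For *least squares* these are

$$L_P(\beta)=\frac{\|y-X\beta\|^2}{2n},\qquad \ell_P(\beta)=\min\Big\{1,\frac{\|y_{\rm val}-X_{\rm val}\beta\|^2}{2m}\Big\}.$$

A *penalty* is an even, convex, lower semicontinuous function $\rho:\mathbb R\to[0,\infty]$ with $\rho(0)=0$ whose *scale* $s(\rho)=\sup\{t:\rho(t)\le1\}$ lies in $(0,\infty)$. The last condition excludes only $\rho\equiv0$ and the indicator of $\{0\}$. Let $\mathcal P$ be the set of all penalties. For $\Lambda\ge3$, let $\mathcal P_\Lambda$ be the set of penalties with scale in $[1/\Lambda,\Lambda]$.

Write $R_\rho(\beta)=\sum_j\rho(\beta_j)$, and let $V(\rho,P)$ be the optimal value in (1). We break ties by least norm and set $h(\rho,P)=\ell_P(\hat\beta(\rho,P))$. A learner receives $T$ i.i.d. instances from an unknown distribution $\mathcal D$ and seeks $\hat\rho$ with small $\mathbb E_{P\sim\mathcal D}\,h(\hat\rho,P)$.

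Throughout, $C$ and $c$ denote positive absolute constants. Matrix norms are Frobenius norms.

## 3 Learning the penalty from Gaussian instances in any dimension

### 3.1 A finite cover of the penalty class

Penalties can be arbitrarily steep, so they have no finite cover in the uniform norm. We compare them after a slight shrinkage of the argument.

**Definition 1.** *For $\gamma\in(0,1]$, two penalties $\rho,\rho'$ are **$\gamma$-close** if for all $t\in\mathbb R$ and $v\ge0$,*

$$\rho(t)\le v\ \Longrightarrow\ \rho'\big((1-\gamma(1+v))_+\,t\big)\le v+\gamma/p,$$

*and the same holds with $\rho$ and $\rho'$ exchanged.*

**Lemma 3.1.** *The set $\mathcal P_\Lambda$ can be partitioned into at most $\exp(C\gamma^{-1/2}\log 2p)\cdot\log\Lambda$ classes such that any two penalties in one class are $\gamma$-close.*

The proof is in Appendix B.1. Close penalties give nearly the same training problem.

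**Lemma 3.2.** *Let $L$ be a closed convex function of at most $p$ variables, with values in $[0,\infty]$ and $L_0=L(0)<\infty$. If $\rho,\rho'$ are $\gamma$-close, then the minima of $L+R_\rho$ and $L+R_{\rho'}$ differ by at most $\gamma(1+L_0)^2$. Moreover, some single point is $2\gamma(1+L_0)^2$-optimal for both.*

*Proof.* Let $\beta$ minimize $L+R_\rho$. Put $\theta=\min\{1,\gamma(1+L_0)\}$ and $\beta'=(1-\theta)\beta$. Each $\rho(\beta_j)$ is at most $L_0$, so $R_{\rho'}(\beta')\le R_\rho(\beta)+\gamma$. Also $R_\rho(\beta')\le R_\rho(\beta)$, and convexity gives $L(\beta')\le L(\beta)+\theta L_0$.

Hence both objectives at $\beta'$ are at most $\min(L+R_\rho)+\gamma(1+L_0)^2$. Exchanging $\rho$ and $\rho'$ gives the first claim, and then $\beta'$ satisfies the second. $\square$

### 3.2 Upper bound

We first state the structural result that turns closeness on the training set into closeness on new data. In it, $z$ represents the prediction error of a model, $e$ the direction of the label noise, and $z_0$ the error of the model $\beta=0$. Define

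$$\omega(\gamma)^2=\min\{\gamma+1/n,\ n\gamma\}.$$

**Theorem 3.3.** *Let $W\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/n)$ entries. Fix $\sigma,\tau\in(0,1]$, $\gamma>0$, a unit vector $e$, and a point $z_0$ in $\mathcal K=\{z:\langle z,e\rangle=\sigma,\ \|z\|\le1\}$. For $k=1,2$, let $R_k\ge0$ be closed and convex, zero at $z_0$, and infinite outside $\mathcal K$. Let $V_k$ be the minimum of $\frac12\|Wz\|^2+R_k(z)$, let $z_k$ be a minimizer, and put $u_k=Wz_k$. With $N=1+\|Wz_0\|^2$, suppose that for every $W$,*

$$|V_1-V_2|\le\gamma N^2,\qquad\|u_1-u_2\|^2\le\gamma N^2.\tag{2}$$

*Then $z_k$ is almost surely unique on $\{V_k>0\}$, and*

$$\mathbb E\big[\mathbb 1\{V_1,V_2>\tau\}\,\|z_1-z_2\|^2\big]\le C(\sigma\tau)^{-4}\,\omega(\gamma)^2 .$$

*Proof Sketch.* We have $\nabla_WV_k=u_kz_k^\top$. Integrating $\|\nabla(V_1-V_2)\|^2$ by parts gives the bound $n\gamma$.

For the other bound, let $v$ be the difference of the unit vectors along $u_1,u_2$, and let $w$ be the difference of the unit vectors along $z_1,z_2$. The divergence of $W\mapsto vw^\top$ is exactly a nonnegative multiple of $\|w\|^2$ minus a nonnegative multiple of $\|v\|^2$. Stein's identity therefore controls $\|w\|$ by $\|v\|$. The second-order Stein identity shows that the first multiple is large when $V_1>\tau$, except with probability $O(1/n)$. Appendix B.2 gives the full proof. $\square$

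**Assumption 1** (Gaussian instances). *Each instance is a least squares instance generated as follows. First a triple $(\Sigma,\beta^*,\sigma_P)$ is drawn from an arbitrary distribution, subject to*

$$\Sigma\succeq0,\qquad\sigma_P\ge\sigma>0,\qquad\beta^{*\top}\Sigma\beta^*+\sigma_P^2\le1.$$

*Then $n$ training examples and $m\ge40$ validation examples are drawn independently, with $x\sim\mathcal N(0,\Sigma)$ and $y\mid x\sim\mathcal N(x^\top\beta^*,\sigma_P^2)$. The number $n$ is the same for all instances.*

The covariance may be singular or arbitrarily ill-conditioned. No relation between $n$ and $p$ is imposed.

Fix $\tau\in(0,1]$ and let $\chi(v)=\min\{1,(2v/\tau-1)_+\}$. The learner uses the observable loss

$$\bar h(\rho,P)=1-\chi(V(\rho,P))\,(1-h(\rho,P)).$$

It satisfies $h\le\bar h\le h+\mathbb 1\{V<\tau\}$. Appendix B.3 derives the next lemma from Theorem 3.3.

**Lemma 3.4.** *Under Assumption 1, if $\rho_1,\rho_2$ are $\gamma$-close, then*

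$$\mathbb E\,(\bar h(\rho_1,P)-\bar h(\rho_2,P))^2\le C_0(\sigma\tau)^{-4}\omega(\gamma)^2,$$

*where $C_0\ge1$ is an absolute constant.*

Let $\gamma_k=2^{-k}$. Let $\mathcal N_k$ contain one representative of each class in Lemma 3.1 at level $\gamma_k$, and let $\pi_k$ send a penalty to its representative. Given a failure probability $\delta\in(0,1)$, put

$$\Gamma=\log2p+\log\log\Lambda+\log\tfrac1\delta,\qquad d_k^2=2C_0(\sigma\tau)^{-4}\omega(\gamma_k)^2,\qquad \alpha_k=\log\big(2^{k+2}|\mathcal N_k|/\delta\big).$$

---

**Algorithm 1** Multilevel penalty selection

1. Let $K\ge0$ be the least integer with $\omega(\gamma_K)^2\le\Gamma/T$.
2. For each $\rho\in\mathcal N_K$, set $\rho_K=\rho$ and $\rho_{k-1}=\pi_{k-1}(\rho_k)$. Its *links* are $f_0=\bar h(\rho_0,\cdot)$ and $f_k=\bar h(\rho_k,\cdot)-\bar h(\rho_{k-1},\cdot)$ for $1\le k\le K$.
3. Truncate $f_k$ at $\pm d_k\sqrt{T/\alpha_k}$ and average it over the $T$ instances. The score of $\rho$ is the sum of these averages.
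4. Return a penalty $\hat\rho$ of least score.

---

**Theorem 3.5.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns $\hat\rho$ with*

$$\mathbb E_P\,h(\hat\rho,P)\le\inf_{\rho\in\mathcal P_\Lambda}\Big[\mathbb E_P\,h(\rho,P)+\Pr_P\big(V(\rho,P)<\tau\big)\Big]+\frac{C}{(\sigma\tau)^2}\sqrt{\frac{\log2p+\log\log\Lambda+\log(1/\delta)}{T}}.$$

*Proof.* There are at most $|\mathcal N_k|$ links at level $k$. Each has second moment at most $d_k^2$. For $k\ge1$ this follows from Lemma 3.4 and $\omega(2\gamma)^2\le2\omega(\gamma)^2$. For $k=0$ it follows from $d_0\ge1$.

Truncation changes the mean of a link by at most $d_k\sqrt{\alpha_k/T}$. By Bernstein's inequality, the truncated average is within $3d_k\sqrt{\alpha_k/T}$ of its own mean, except with probability $2e^{-\alpha_k}$. These probabilities sum to at most $\delta$ over all links.

Lemma 3.1 gives $\alpha_k\le C\gamma_k^{-1/2}\Gamma$. So with probability at least $1-\delta$, every score differs from $\mathbb E\,\bar h(\rho,P)$ by at most

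$$C(\sigma\tau)^{-2}\sqrt{\Gamma/T}\ \sum_k\gamma_k^{-1/4}\omega(\gamma_k).$$

The two bounds in $\omega$ make this sum bounded uniformly in $n$:

$$\sum_k\gamma_k^{-1/4}\omega(\gamma_k)\le\sum_k\gamma_k^{1/4}+\sum_{\gamma_k\ge n^{-2}}n^{-1/2}\gamma_k^{-1/4}+\sum_{\gamma_k<n^{-2}}n^{1/2}\gamma_k^{1/4}\le C.$$

Finally, Lemma 3.4 gives $\mathbb E\,\bar h(\pi_K\rho,P)\le\mathbb E\,\bar h(\rho,P)+d_K$ for every $\rho\in\mathcal P_\Lambda$, and $d_K\le C(\sigma\tau)^{-2}\sqrt{\Gamma/T}$. The result follows from $h\le\bar h\le h+\mathbb 1\{V<\tau\}$. $\square$

For fixed $\sigma,\tau,\delta$, the sample complexity is $O(\log p/\epsilon^2)$, even when $\Lambda$ is exponential in $p$. Since $V$ is at least the training error, the term $\Pr(V<\tau)$ charges a competitor only when it nearly interpolates the noisy labels. If $\epsilon$ is also fixed, the algorithm fits $\mathrm{poly}(p)\log\Lambda$ penalties per instance.

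### 3.3 Lower bound

**Theorem 3.6.** *There are absolute constants $c,\sigma,\tau,\Lambda,p_0$ for which the following hold with $n=1$ and $m=40$. Expectations include the learner's sample.*

*(a) If $p\ge p_0$ and $T\le c\log p$, then for every learner there is a distribution satisfying Assumption 1 with*

$$\mathbb E\,h(\hat\rho,P)\ge\inf_{\rho\in\mathcal P_\Lambda}\big[\mathbb E\,h(\rho,P)+\Pr(V(\rho,P)<\tau)\big]+c.$$

*(b) If $p=p_0$, then for every $T$ and every learner there is a distribution satisfying Assumption 1 with*

$$\mathbb E\,h(\hat\rho,P)\ge\inf_{\rho\in\mathcal P_\Lambda}\mathbb E\,h(\rho,P)+c.$$

*Proof Sketch.* Two groups of features compete to explain the label. The winner depends on whether the slope of $\rho$ jumps at a particular magnitude of its argument, and this choice can be made independently at different magnitudes. Interpolating penalties have infinitely many magnitudes available. By duplicating features, we can use $\Omega(\log p)$ magnitudes while keeping $V\ge\tau$ with high probability. Appendix B.4 gives the full proof. $\square$

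## 4 Tight bounds for arbitrary instance distributions

### 4.1 Upper bound

We now drop Assumption 1 and allow any convex training loss. A deterministic quantity takes the place of Theorem 3.3.

**Definition 2.** *The **condition number** $\kappa(P)$ is the least $\kappa\ge1$ such that for all $\beta,\beta'$,*

$$(\ell_P(\beta)-\ell_P(\beta'))^2\le\kappa\Big[L_P(\beta)+L_P(\beta')-2L_P\big(\tfrac{\beta+\beta'}2\big)\Big].$$

For least squares, the bracket equals $\|X(\beta-\beta')\|^2/(4n)$, and the left side is at most $2\|X_{\rm val}(\beta-\beta')\|^2/m$. Hence for $r\ge1$,

$$X_{\rm val}^\top X_{\rm val}/m\preceq r\,X^\top X/n\quad\Longrightarrow\quad\kappa(P)\le8r.\tag{3}$$

**Theorem 4.1.** *Suppose that $L_P(0)\le1$ almost surely and $\kappa=\mathbb E\,\kappa(P)<\infty$. Then with probability at least $1-\delta$,*

$$\sup_{\rho\in\mathcal P}\Big|\frac1T\sum_{i=1}^Th(\rho,P^{(i)})-\mathbb E\,h(\rho,P)\Big|\le C\sqrt{\frac{\sqrt\kappa\,\log2p+\log(1/\delta)}{T}}.$$

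*Proof Sketch.* By Lemma 3.2, the losses of $\gamma$-close penalties differ by $O(\sqrt{\kappa(P)\gamma})$. The unrestricted scale costs only a factor $O(1/\gamma)$ in the number of brackets, because the training value is monotone in the scale. Appendix C.1 gives the full proof. $\square$

Thus empirical risk minimization over all of $\mathcal P$ succeeds with $O(\sqrt\kappa\log p/\epsilon^2)$ instances. There is no restriction on scale or interpolation.

### 4.2 Lower bound

**Theorem 4.2.** *Let $p\ge1$, $\kappa\ge4608$ and $\epsilon,\delta\in(0,1/64)$. Suppose a learner achieves excess loss $\epsilon$ over $\mathcal P$ with probability $1-\delta$, for every distribution on least squares instances with $L_P(0)\le1$ and $\kappa(P)\le\kappa$. Then it uses at least $c\sqrt\kappa\,\log(2p)/\epsilon^2$ instances.*

The proof is in Appendix C.2. It also shows that $\{h(\rho,\cdot):\rho\in\mathcal P\}$ has infinite pseudo-dimension for $p=1$.

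### 4.3 Linear and logistic regression with bounded data

The generalization guarantee for the Elastic Net in [1] assumes bounded data and coefficients $\lambda_1,\lambda_2\ge\lambda_{\min}>0$. We keep these assumptions and enlarge the class to

$$\mathcal P^+=\{t\mapsto\lambda_{\min}(|t|+t^2)+\rho(t):\rho\in\mathcal P\}.$$

**Corollary 4.3.** *Suppose all feature values and labels are bounded by constants, and $\lambda_{\min}>0$ is a constant. Use either the squared loss or the logistic loss for both training and validation, without clipping. Then $O((\sqrt p\log2p+\log(1/\delta))/\epsilon^2)$ instances suffice to learn $\mathcal P^+$ to excess loss $\epsilon$ with probability $1-\delta$.*

*For the squared loss with $\lambda_{\min}=1$, features in $[-1,1]$ and labels in $[-24,24]$, every learner needs $\Omega(\sqrt p)$ instances to guarantee expected excess loss below $1/576$.*

The proof is in Appendix C.3. The upper bound is consistent with the $\Omega(p)$ pseudo-dimension bound of [1], since pseudo-shattering allows arbitrarily small differences in loss.

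## 5 Conclusion and future work

For Gaussian instances with noisy labels, logarithmically many instances suffice to compete with all non-interpolating separable convex penalties over a very wide range of scales, however large $p$ is relative to $n$. For arbitrary distributions, the cost grows by the square root of a condition number, and this is tight.

Several questions remain open. In the Gaussian model we have proved optimality only in $p$, using instances with $n=1$. We do not know the best dependence on $\epsilon$, $\sigma$ or $\tau$ there. Theorem 3.3 relies on Gaussian data and the squared loss, and extending it to sub-Gaussian designs or logistic regression would be valuable. Nonconvex penalties, and algorithms whose running time is polynomial in $1/\epsilon$, are also outside our results.

## A Classical results

**Fact A.1** ([19]). *For $\eta\le1$, the nonempty closed convex subsets of $[0,1]^2$ can be partitioned into at most $\exp(C\eta^{-1/2})$ cells of Hausdorff diameter at most $\eta$.*

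**Fact A.2** (Stein's identities; see [17]). *Let $\xi$ be a standard Gaussian vector. Let $f$ be a $C^1$ vector field with Jacobian $J$, both of polynomial growth. Then*

$$\mathbb E\langle\xi,f\rangle=\mathbb E\operatorname{tr}J,\qquad \mathbb E(\langle\xi,f\rangle-\operatorname{tr}J)^2\le\mathbb E\|f\|^2+\mathbb E\|J\|^2.$$

**Fact A.3** ([20, Theorem 2.14.2] and McDiarmid's inequality). *Let a class of $[0,1]$-valued functions have $L_2(\mathcal D)$ bracketing numbers $N_{[\,]}(r)$. With probability at least $1-\delta$, all its empirical means on $T$ samples differ from their expectations by at most*

$$\frac C{\sqrt T}\Big(\int_0^1\sqrt{1+\log N_{[\,]}(r)}\,dr+\sqrt{\log(1/\delta)}\Big).$$

**Fact A.4** ([21]). *Every odd, nondecreasing, 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ has the form $\psi(x)=\operatorname{argmin}_t[\frac12(x-t)^2+\rho(t)]$ for an even, closed convex function $\rho$ with $\rho(0)=0$.*

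**Fact A.5** ([22, Theorem 5.2]). *For $\epsilon,\delta<1/64$, agnostically learning the class of all Boolean functions on $D$ points requires at least $D/(320\epsilon^2)$ examples.*

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Associate with $\rho$ the function $g(v)=\max\{t\ge0:\rho(t)\le v\}$. It is finite, continuous, concave and nondecreasing on $[0,\infty)$, and $g(1)=s(\rho)$. In particular, $g(rv)\le r\,g(v)$ for $r\ge1$. It suffices to find a partition in which any two functions $g,\tilde g$ of one class satisfy

$$(1-\gamma(1+v))\,g(v)\le\tilde g(v+\gamma/p)\qquad\text{for all }v\ge0.\tag{4}$$

For integers $j$ with $-\lceil\log_2p\rceil\le j\le\lceil\log_2(1/\gamma)\rceil$, put

$$\eta_j=\gamma\max\{1,2^j\}/100,\qquad g_j(u)=g(2^ju)/g(2^j).$$

We classify $g$ by recording two things for each $j$:

- the cell of $\{(u,t):0\le u\le1,\ 0\le t\le g_j(u)\}$ in Fact A.1, at precision $\eta_j$;
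- the integer $\lfloor\eta_j^{-1}\log g(2^j)\rfloor$.

The integer for $j=0$ has at most $C\gamma^{-1}\log\Lambda$ values. Consecutive values of $\log g(2^j)$ increase by at most $\log2$. So once the integer for a neighboring index is known, the one for $j$ has at most $2+1/\eta_j$ values. Since $\sum_j\eta_j^{-1/2}\le C\gamma^{-1/2}\log2p$, the number of classes is as claimed.

Within a class, for every $j$ and $u\in[0,1]$,

$$g(2^j)\le e^{\eta_j}\tilde g(2^j),\qquad g_j(u)\le\tilde g_j(u+\eta_j)+\eta_j.$$

Inequality (4) is trivial for $v\ge1/\gamma$. Two cases remain.

Suppose $v=2^ju$ for one of our indices $j$ and some $u\in[\frac12,1]$. Then $\tilde g_j(u+\eta_j)\le(1+2\eta_j)\tilde g_j(u)$ and $\tilde g_j(u)\ge\frac12$. Hence $g_j(u)\le(1+4\eta_j)\tilde g_j(u)$, and so $g(v)\le e^{5\eta_j}\tilde g(v)$. Since $5\eta_j\le\gamma(1+v)$, this gives (4).

Otherwise $v=2^ju$ for the smallest index $j$ and some $u\le1$, and $2^j\le1/p$. Concavity and $\tilde g_j(1)=1$ give

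$$\tilde g_j(u+\eta_j)+\eta_j\le(1+\eta_j)\,\tilde g_j\Big(\frac{u+2\eta_j}{1+\eta_j}\Big).$$

Therefore $g(v)\le e^{2\eta_j}\tilde g(v+2\eta_j/p)$, which again gives (4). $\square$

### B.2 Proof of Theorem 3.3

We omit the index $k$ in statements about a single problem. For a nonzero vector $x$, write $\hat x=x/\|x\|$. Let $\mathcal E=\{V_1,V_2>\tau\}$. Each moment of $N$ is bounded by a constant depending only on its order.

**Step 0: Uniqueness and smoothing.** Comparing $z$ with $z_0$, by value and by first-order optimality, gives

$$\|u\|^2\le N,\qquad\langle u,Wz_0\rangle\ge\|u\|^2+R(z)\ge V.\tag{5}$$

In particular, $\sqrt N\|u\|\ge\tau$ when $V>\tau$.

The function $V$ is locally Lipschitz in $W$, so it is differentiable almost everywhere. At such a point, for any minimizer $z$, the function $W'\mapsto\frac12\|W'z\|^2+R(z)$ touches $V$ from above. Hence $\nabla V=uz^\top$. This determines $u=(\nabla V)e/\sigma$. If $V>0$, then $u\ne0$ by (5), so it also determines $z$.

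The convex conjugate $R^*$ is 1-Lipschitz, with subgradients in $\mathcal K$. Let $\Phi(x)=\mathbb E\,R^*(x+\eta g)$, where $g\sim\mathcal N(0,I/d)$. Then $\Phi$ is smooth and convex, has bounded Hessian, and satisfies $\nabla\Phi\in\mathcal K$. Also $R^*\le\Phi\le R^*+\eta$, so $R-\eta\le\Phi^*\le R$.

Replace $R$ by $\Phi^*$. This changes $V$ by at most $\eta$, and the new minimizer is $\eta$-optimal for the original problem. So $u$ changes by at most $\sqrt{2\eta}$. For small $\eta$, (2) therefore holds with $4\gamma$ in place of $\gamma$. Both parts of (5) persist, since $\Phi^*\ge-\eta$ and $\Phi^*(z_0)\le0$.

As $\eta\to0$, the new minimizer converges to the original one whenever the latter is unique. By Fatou's lemma it suffices to treat the smoothed problems, with constants independent of $\eta$.

The optimality conditions now read $z=\nabla\Phi(-W^\top u)$ and $u=Wz$. By the implicit function theorem, $u$ and $z$ are smooth in $W$. With $H=\nabla^2\Phi(-W^\top u)$, define

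$$A=H^{1/2}(I+H^{1/2}W^\top WH^{1/2})^{-1}H^{1/2},\qquad B=I-WAW^\top.$$

Differentiating the optimality conditions in a direction $E\in\mathbb R^{n\times d}$ gives

$$\partial_Ez=-A(E^\top u+W^\top Ez),\qquad\partial_Eu=BEz-WAE^\top u.\tag{6}$$

We have $0\preceq A\preceq H$, $0\preceq B\preceq I$ and $AW^\top WA\preceq A$. Put $a=\operatorname{tr}A/n$ and $b=\operatorname{tr}B/n\in[0,1]$. Then

$$\|WAx\|\le\sqrt{na}\,\|x\|\qquad\text{for all }x.\tag{7}$$

For a matrix field $M(W)$, write $\operatorname{div}M=\sum_{ij}\partial M_{ij}/\partial W_{ij}$. Fact A.2 gives

$$\mathbb E\langle W,M\rangle=\tfrac1n\,\mathbb E\operatorname{div}M.\tag{8}$$

All fields below, and their derivatives, have polynomial growth. We also use $\|\nabla N\|\le2\|Wz_0\|\le N$.

Finally, $z_1-z_2$ is orthogonal to $e$, and $\langle\hat z_2,e\rangle\ge\sigma$. So $\langle z_1-z_2,\hat z_2\rangle^2\le(1-\sigma^2)\|z_1-z_2\|^2$. Since $\|z_1\|\le1$, it follows that

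$$\|\hat z_1-\hat z_2\|\ge\operatorname{dist}(z_1,\mathbb Rz_2)\ge\sigma\|z_1-z_2\|.\tag{9}$$

**Step 1: A moment bound.** By (6), the Laplacian $\Delta V=\operatorname{div}(uz^\top)$ satisfies

$$\Delta V/n=b\|z\|^2-a\|u\|^2-\tfrac2n\,u^\top WAz.$$

By (7), the last term has absolute value at most $\frac12a\|u\|^2+2$. Hence

$$-2-\tfrac32a\|u\|^2\le\Delta V/n\le3-\tfrac12a\|u\|^2.$$

Apply (8) to $M=N^j\nabla V$ for a fixed integer $j\ge0$. The left side is $\mathbb E\,N^j\|u\|^2\ge0$. Differentiating the weight $N^j$ contributes at most $j\,\mathbb E\,N^{j+1}$ to the right side. Thus

$$\mathbb E\,N^ja\|u\|^2\le C_j,\qquad\mathbb E\,N^j|\Delta V|\le C_j\,n,\tag{10}$$

where $C_j$ depends only on $j$.

**Step 2: The bound $n\gamma$.** Let $D=V_1-V_2$. Applying (8) to $M=ND\nabla D$ gives

$$\mathbb E\,N\|\nabla D\|^2=\mathbb E\Big[D\Big(nN(\|u_1\|^2-\|u_2\|^2)-N\Delta D-\langle\nabla N,\nabla D\rangle\Big)\Big]\le Cn\gamma,$$

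by (2), (5) and (10). Multiply $\nabla D=u_1z_1^\top-u_2z_2^\top$ on the right by the projection onto $z_2^\perp$. By (9), this shows $\|\nabla D\|\ge\sigma\|u_1\|\|z_1-z_2\|$. On $\mathcal E$ we have $N\|u_1\|^2\ge\tau^2$. Therefore

$$\mathbb E\,\mathbb 1_{\mathcal E}\|z_1-z_2\|^2\le C(\sigma\tau)^{-2}\,n\gamma.\tag{11}$$

**Step 3: Comparing angles.** Let $w=\hat z_1-\hat z_2$. Where $u_1,u_2\ne0$, let $v=\hat u_1-\hat u_2$. The Jacobians of the two normalization maps are

$$Q=(I-\hat u\hat u^\top)/\|u\|,\qquad S=(I-\hat z\hat z^\top)/\|z\|.$$

For either of the two problems, (6) gives

$$\sum_{ij}\frac{\partial\hat u_i}{\partial W_{ij}}\,w_j=\operatorname{tr}(QB)\langle z,w\rangle-u^\top QWAw,$$

$$\sum_{ij}v_i\,\frac{\partial\hat z_j}{\partial W_{ij}}=-\operatorname{tr}(SA)\langle u,v\rangle-z^\top SAW^\top v.$$

The last term of each line vanishes, because $Qu=0$ and $Sz=0$. Moreover $\langle\hat z_1,w\rangle=-\langle\hat z_2,w\rangle=\frac12\|w\|^2$, and the same holds for $\hat u_1,\hat u_2,v$. We obtain the exact identity

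$$\operatorname{div}(vw^\top)=\tfrac12\|w\|^2\sum_{k=1}^2\|z_k\|\operatorname{tr}(Q_kB_k)-\tfrac12\|v\|^2\sum_{k=1}^2\|u_k\|\operatorname{tr}(S_kA_k).$$

All four traces are nonnegative. In addition, $\operatorname{tr}(QB)\ge(nb-1)/\|u\|$ and $\operatorname{tr}(SA)\le na/\sigma$. Hence

$$\frac{\operatorname{div}(vw^\top)}n\ge\frac{\sigma\,(b_1-1/n)_+}{2\|u_1\|}\,\|w\|^2-\frac{\|v\|^2}{2\sigma}\sum_ka_k\|u_k\|.\tag{12}$$

We apply (8) to $M=\phi\,vw^\top$, where $\phi=N^2\|u_1\|^2\|u_2\|^2$. This field extends to a $C^1$ field which vanishes, together with its derivative, wherever $u_1=0$ or $u_2=0$. Since $\|u_1\|\|u_2\|\|v\|^2\le\|u_1-u_2\|^2$, (2) gives

$$\phi\|v\|^2\le C\gamma N^4\|u_1\|\|u_2\|.\tag{13}$$

Three terms need to be bounded.

*The left side of (8).* Since $W\hat z_k=(\|u_k\|/\|z_k\|)\,\hat u_k$, we have

$$\langle W,M\rangle=\tfrac12\phi\|v\|^2\sum_k\|u_k\|/\|z_k\|.$$

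By (5) and (13), its expectation is at most $C\gamma/\sigma$.

*The negative term in (12).* By (13), $\phi\|v\|^2a_k\|u_k\|\le C\gamma N^5a_k\|u_k\|^2$. By (10), this term contributes at most $C\gamma/\sigma$.

*The derivative of the weight.* This term is $\frac1n\partial_E\phi$ with $E=vw^\top$. Use (6), (7), the bounds $\|v\|,\|w\|\le2$, and $|\langle v,u_k\rangle|=\frac12\|v\|^2\|u_k\|$. They give

$$\big|\partial_E\|u_k\|^2\big|\le8\|u_k\|+2\sqrt{na_k}\,\|u_k\|^2\|v\|^2.$$

Together with (13), this yields

$$\tfrac1n|\partial_E\phi|\le CN^4/n+C\gamma N^5\sum_k\sqrt{a_k}\,\|u_k\|.$$

By (10), its expectation is at most $C(\gamma+1/n)$.

Combining the three bounds with (12),

$$\mathbb E\big[N^2\|u_1\|\|u_2\|^2\,(b_1-1/n)_+\|w\|^2\big]\le C\sigma^{-2}(\gamma+1/n).$$

On $\mathcal E$ we have $N^2\|u_1\|\|u_2\|^2\ge\tau^3$. Since $\|w\|\le2$, we conclude that

$$\mathbb E\,\mathbb 1_{\mathcal E}\,b_1\|w\|^2\le C\sigma^{-2}\tau^{-3}(\gamma+1/n).\tag{14}$$

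**Step 4: The coefficient $b_1$ is rarely small.** The vector $\xi=\sqrt n\,W\hat z_0$ is standard Gaussian and independent of $W(I-\hat z_0\hat z_0^\top)$. Condition on the latter. By (6), the Jacobian of $u$ with respect to $\xi$ is

$$J=n^{-1/2}\big(\langle\hat z_0,z\rangle B-WA\hat z_0\,u^\top\big).$$

By (7), $\|J\|^2\le2+2a\|u\|^2$. So Fact A.2 and (10) give $\mathbb E(\langle\xi,u\rangle-\operatorname{tr}J)^2\le C$. Now define

$$Z=\langle W\hat z_0,u\rangle-\langle\hat z_0,z\rangle\,b=\frac{\langle\xi,u\rangle-\operatorname{tr}J}{\sqrt n}-\frac{u^\top WA\hat z_0}n.$$

The square of the last term is at most $a\|u\|^2/n$. Hence $\mathbb EZ^2\le C/n$.

If $V>\tau$, then $\langle W\hat z_0,u\rangle>\tau$ by (5). If also $b<\tau/2$, then $Z>\tau/2$. Therefore

$$\Pr(V_1>\tau,\ b_1<\tau/2)\le C/(n\tau^2).$$

We use this bound where $b_1<\tau/2$, and (14) elsewhere. This gives

$$\mathbb E\,\mathbb 1_{\mathcal E}\|w\|^2\le C\sigma^{-2}\tau^{-4}(\gamma+1/n).$$

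The theorem follows from (9) and (11). $\square$

### B.3 Proof of Lemma 3.4

Condition on $(\Sigma,\beta^*,\sigma_P)$. Write $X=G\Sigma^{1/2}$ and $y=X\beta^*+\sigma_P\xi$, with $G$ and $\xi$ standard Gaussian. Set

$$W=[G,\xi]/\sqrt n,\qquad z(\beta)=\big(\Sigma^{1/2}(\beta^*-\beta),\ \sigma_P\big).$$

Then $L_P(\beta)=\frac12\|Wz(\beta)\|^2$ and $\|z(0)\|\le1$. Similarly, $\ell_P(\beta)=\min\{1,\frac12\|W'z(\beta)\|^2\}$ for an independent matrix $W'$ with $m$ rows and i.i.d. $\mathcal N(0,1/m)$ entries.

Let $z_k,V_k,h_k,\bar h_k$ be the quantities associated with $\rho_k$, and let $\mathcal E=\{V_1,V_2>\tau/2\}$. Then

$$|\bar h_1-\bar h_2|\le\tfrac2\tau|V_1-V_2|+\mathbb 1_{\mathcal E}|h_1-h_2|.$$

By Lemma 3.2, the first term has second moment at most $C\gamma^2/\tau^2\le C\omega(\gamma)^2/\tau^2$. It remains to bound the second.

**Averaging over the validation set.** We have $|h_1-h_2|\le\min\{1,\sqrt2\|W'(z_1-z_2)\|\}$, and the difference is zero unless some $h_k<1$. The chi-square bound $\Pr(\chi_m^2\le mx)\le(ex)^{m/2}$ gives

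$$\Pr_{W'}(h_k<1)\le\min\{1,(3/\|z_k\|)^{40}\}.$$

Let $M_*$ be the least $M\in\{2,4,8,\dots\}$ with $\min_k\|z_k\|\le M/2$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{W'}(h_1-h_2)^2\le CM_*^{-20}\min\{1,\|z_1-z_2\|^2\}.\tag{15}$$

**Restricting to a ball.** Fix $M\in\{2,4,\dots\}$ and add the constraint $\|z(\beta)\|\le M$ to both training problems. The point $\beta=0$ remains feasible, and the optimal values can only increase. Let $z_k^M$ be the resulting error vectors.

After dividing $z$ by $M$ and the objective by $M^2$, these problems have the form in Theorem 3.3. We take $z_0=z(0)/M$ and, for $\|\zeta\|\le1$,

$$R_k(\zeta)=M^{-2}\inf\{R_{\rho_k}(\beta):z(\beta)=M\zeta\}.$$

This function is closed and convex because $R_{\rho_k}$ is closed, convex and coercive.

At an $r$-optimal point of a penalized least squares problem, the vector $Wz$ is within $\sqrt{2r}$ of its optimal value. Also $1+L_P(0)\le M^2N$. So Lemma 3.2 gives (2) with $16M^2\gamma$ in place of $\gamma$. Theorem 3.3, with parameters $\sigma_P/M$ and $\tau/(2M^2)$, now gives

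$$\mathbb E\,\mathbb 1_{\mathcal E}\|z_1^M-z_2^M\|^2\le CM^{16}(\sigma\tau)^{-4}\omega(\gamma)^2.\tag{16}$$

It also shows that each $z_k^M$ is almost surely unique on $\mathcal E$.

**Removing the constraint.** Work on $\mathcal E\cap\{M_*=M\}$, and assume without loss of generality that $\|z_1\|\le M/2$. Then $z_1^M=z_1$.

If $\|z_2^M\|<M$, then $z_2^M$ is a local, and hence global, solution of the unconstrained problem. The set of optimal error vectors is convex and meets the ball only at this interior point, so $z_2=z_2^M$. If instead $\|z_2^M\|=M$, then $\|z_1^M-z_2^M\|\ge1$. In both cases,

$$\min\{1,\|z_1-z_2\|^2\}\le\|z_1^M-z_2^M\|^2.$$

Combine this with (15) and (16), and sum over $M$. Since $\sum_MM^{-4}$ converges, the lemma follows. $\square$

### B.4 Proof of Theorem 3.6

**The instances.** Let $K$ be a large integer. For $0\le j<J$, put $t_j=K^{-4j}$. Set $k_j=K^{6j}$ in part (a) and $k_j=1$ in part (b).

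An example at level $j$ is built from independent standard Gaussians $g_1,g_2,\xi$. It has $k_j$ features equal to $g_1/(k_jt_j)$ and $K^3k_j$ features equal to $g_2/(Kk_jt_j)$. In an instance of *type* $w\in\{1,2\}$, the label is $y=\theta g_w+\sigma\xi$. Here $\sigma\le0.01$, and $\theta$ is drawn once per instance, uniformly from $[\frac12,\frac34]$.

Given a vector of types $(w_j)$, the distribution $\mathcal D$ picks $j$ uniformly and generates an instance of level $j$ and type $w_j$. This satisfies Assumption 1. The number of features is at most $K^{6J}$ in part (a) and equals $1+K^3$ in part (b).

Every model predicts $b_1g_1+b_2g_2$ for some $b_1,b_2$. By Jensen's inequality, the fitted pair minimizes

$$\tfrac12(y-b_1g_1-b_2g_2)^2+f_1(b_1)+f_2(b_2),$$

where $f_1(b)=k_j\rho(t_jb)$ and $f_2(b)=K^3k_j\rho(t_jb/K^2)$. In type $w$, with $l=3-w$, its mean squared error is $(b_w-\theta)^2+b_l^2+\sigma^2$.

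**No penalty suits both types.** Under both types, the training triple $(g_1,g_2,y)$ has density at least an absolute constant on $[1,1.1]^2\times[0.6,0.7]$. If $|b_2|\ge|b_1|$, the mean squared error in type 1 is at least $1/16$ for every $\theta$. Otherwise the same holds in type 2.

So for every penalty and every level, the expected validation losses of the two types sum to at least an absolute constant $c_0$, which does not depend on $\sigma$ or $K$.

Choose the types independently and uniformly. If $T\le J/2$, a fresh instance has an unseen level with probability at least $1/2$, and its type is then independent of $\hat\rho$. Hence, for some vector of types, $\mathbb E\,h(\hat\rho,P)\ge c_0/4$.

**A good penalty exists for each vector of types.** Put $s_j=K^{-1-2j}$. Define a piecewise linear penalty $\rho$ by its slopes on $[0,\infty)$:

- On $[t_j/K,\,t_jK]$ the slope is $s_j$.
- On $[t_j/K^3,\,t_j/K]$ the slope is $s_j$ if $w_j=1$, and $s_j/K^2$ if $w_j=2$.
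- Below these intervals the slope is $0$, and above them it is $s_0$.

The slopes are nondecreasing, and $s(\rho)\in[K,K+1]$.

Let $\lambda_j=k_jt_js_j\le1/K$. On $[1/K,K]$, the function $f_1$ has slope $\lambda_j$. There $f_2$ has slope $K\lambda_j$ in type 1 and $\lambda_j/K$ in type 2. So for some $\nu\in(0,1/K]$,

$$f_w(b)\le\nu|b|\ \text{ for }|b|\le K,\qquad f_l(b)\ge K\nu\,(|b|-1/K)_+\ \text{ for all }b.$$

Suppose that $|g_w|\ge K^{-1/8}$ and $|g_l|,|y|\le K^{1/8}$. This has probability tending to one as $K\to\infty$. The point $(b_w,b_l)=(y/g_w,0)$ has objective value at most $\nu K^{1/4}$. Hence the minimizer has $|b_l|\le2K^{-3/4}$ and a residual of size at most $\sqrt2K^{-3/8}$. It follows that $|b_w-y/g_w|\le4K^{-1/4}$.

Thus, uniformly in $j$ and $J$,

$$\mathbb E\,h(\rho,P)\le\mathbb E\min\{1,\sigma^2(1+\xi^2/g_1^2)\}+o(1)\qquad(K\to\infty).$$

Choose $\sigma$ small and then $K$ large, so that this is at most $c_0/16$. With $\Lambda=K+1$, $p_0=K^6$ and $J=2T$, this proves (b).

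In part (a) we have $\lambda_j=1/K$, so $f_1(b),f_2(b)\ge K^{-2}(|b|-1/K)_+$. This bounds $V$ below by a random variable whose law does not depend on $j$. That variable is positive whenever $|y|>(|g_1|+|g_2|)/K$. Taking $K$ large and then $\tau$ small gives $\Pr(V<\tau)\le c_0/16$. Part (a) follows with $J=\lfloor\log p/(6\log K)\rfloor$. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $F=L_P+R_\rho$ have minimizer $\hat\beta$, and let $\beta$ be $r$-optimal. Then $F(\beta)+F(\hat\beta)-2F(\frac{\beta+\hat\beta}2)\le r$. Since $R_\rho$ is convex, the same bound holds for $L_P$. Hence

$$|\ell_P(\beta)-h(\rho,P)|\le\sqrt{\kappa(P)\,r}.\tag{17}$$

By Lemma 3.2, the losses of two $\gamma$-close penalties therefore differ by at most $6\sqrt{\kappa(P)\gamma}$.

Lemma 3.1 gives a set of at most $\exp(C\gamma^{-1/2}\log2p)$ penalties $f$ such that every penalty of scale one is $\gamma$-close to one of them. Closeness is preserved by a common dilation. So every $\rho\in\mathcal P$ is $\gamma$-close to some $f_s=f(\cdot/s)$ with $s>0$.

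Fix $f$. For $s<s'$ we have $f_{s'}\le f_s$. Thus $V(f_s,P)$ is nonincreasing in $s$, and $\hat\beta(f_s,P)$ is $(V(f_s,P)-V(f_{s'},P))$-optimal for $f_{s'}$.

The function $s\mapsto\mathbb E[\kappa(P)V(f_s,P)]$ is monotone, with values in $[0,\kappa]$. Split $(0,\infty)$ into at most $2/\gamma$ intervals $I$, possibly single points, on each of which it varies by at most $\gamma\kappa$. Let $o_I(P)$ be the oscillation of $V(f_s,P)$ over $s\in I$. By monotonicity and dominated convergence, $\mathbb E[\kappa(P)o_I(P)]\le\gamma\kappa$.

Choose $s_I\in I$. By (17), if $\rho$ is $\gamma$-close to $f_s$ for some $s\in I$, then

$$|h(\rho,P)-h(f_{s_I},P)|\le6\sqrt{\kappa(P)\gamma}+\sqrt{\kappa(P)\,o_I(P)}.$$

This defines a bracket of $L_2(\mathcal D)$ size at most $14\sqrt{\kappa\gamma}$. Taking $\gamma=r^2/(196\kappa)$ gives

$$\log N_{[\,]}(r)\le C\sqrt\kappa\,\log(2p)/r\qquad(0<r\le1).$$

Fact A.3 completes the proof. $\square$

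### C.2 Proof of Theorem 4.2

Let $q=\lfloor\sqrt{\kappa/4608}\rfloor$. For $0\le i<q$ and $0\le j\le\lfloor\log_4p\rfloor$, put $y_i=\frac12+\frac i{2q}$ and $x_{ij}=2^{-j}y_i$. Given bits $b_{ij}$, define

$$\psi_b(0)=0,\qquad\psi_b(x_{ij})=\frac{x_{ij}}2+\frac{2^{-j}b_{ij}}{8q}.$$

Interpolate linearly, continue with slope $\frac12$, and extend to an odd function. The perturbation at each point is nonnegative and at most half the distance to either neighbor. So all slopes lie in $[0,1]$, and Fact A.4 gives a corresponding penalty $\rho_b$.

Instance $(i,j)$ has one training example, with $4^j$ features equal to $2^{-j}$ and label $y_i$. Its single validation feature vector is $24q$ times the training vector. By (3), $\kappa(P)\le4608q^2\le\kappa$.

By Jensen's inequality, the average $t$ of the fitted coefficients minimizes $4^j[\frac12(x_{ij}-t)^2+\rho(t)]$. Under $\rho_b$, the validation prediction is therefore

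$$24q\cdot2^j\psi_b(x_{ij})=12q\,y_i+3b_{ij}.$$

Encode a labeled point $((i,j),a)$, with $a\in\{0,1\}$, as instance $(i,j)$ with validation label $12q\,y_i+3a$. The loss of $\rho_b$ on it is exactly $\mathbb 1\{b_{ij}\ne a\}$.

Conversely, any penalty defines a classifier, by rounding its prediction to the nearer of the two possible labels. When this classifier errs, the validation residual is at least $3/2$, so the loss is one. A learner for $\mathcal P$ thus gives an agnostic learner for all Boolean functions on $q(1+\lfloor\log_4p\rfloor)$ points. Fact A.5 proves the theorem.

For $p=1$, the same construction pseudo-shatters $q$ instances for every $q$. $\square$

### C.3 Proof of Corollary 4.3

**Upper bound.** Move $\lambda_{\min}(\|\beta\|_1+\|\beta\|^2)$ into $L_P$. The value $L_P(0)$ is bounded by a constant, and every fitted model satisfies $\|\hat\beta\|_1\le L_P(0)/\lambda_{\min}$. Its validation loss is therefore at most a constant $H$.

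Let $\ell_P$ be the validation loss divided by $H$ and clipped at one. The clipping does not affect any fitted model. For both losses, $\ell_P$ is $O(\sqrt p)$-Lipschitz in the Euclidean norm. The bracket in Definition 2 is at least $\lambda_{\min}\|\beta-\beta'\|^2/2$. Hence $\kappa(P)=O(p)$.

Since $\mathcal P$ is closed under multiplication by positive constants, we may rescale the objective so that $L_P(0)\le1$. Theorem 4.1 now applies.

**Lower bound.** Let $q=\lfloor\sqrt{(p-1)/6}\rfloor\ge1$ and $r=3q^2$. For $0\le i<q$, put $x_i=2+i/q$ and $c_i=(1+x_i)/2$. Given bits $b_i$, let $\psi_b$ be the identity on $[0,1]$ and set $\psi_b(x_i)=c_i+b_i/(2q)$. Complete it as in Appendix C.2; all slopes again lie in $[0,1]$.

Let $\rho_b$ be $\frac{20}9$ times the penalty given by Fact A.4. It vanishes on $[-1,1]$, and $\frac{20}9(x_i-t)\in\partial\rho_b(t)$ at $t=\psi_b(x_i)$.

Instance $i$ has two groups of $r$ identical features and one further feature:

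| Example | Group 1 | Group 2 | Last feature | Label |
|---|---|---|---|---|
| Training 1 | $1$ | $1$ | $0$ | $4+3/r$ |
| Training 2 | $1/q$ | $-1/q$ | $1$ | $y_2$ |
| Training 3 | $1/q$ | $-1/q$ | $0$ | $y_3$ |
| Validation | $1$ | $-1$ | $0$ | $-b_i/6$ |

Here $y_2+y_3=c_i$ and $2y_2-y_3=20x_i+9$, so all labels lie in $[-24,24]$.

Use the penalty $|t|+t^2+\rho_b(t)$, and put $D=-b_i/6$. We claim that the minimizer has coefficients $(1+D)/(2r)$ in group 1, coefficients $(1-D)/(2r)$ in group 2, and last coefficient $t=\psi_b(x_i)$. At this point the three residuals satisfy

$$e_1=3+3/r,\qquad e_2+e_3=D/q,\qquad e_2=(20x_i+9-2t)/3.$$

All coefficients are positive, so the optimality conditions are

$$\tfrac13\Big(e_1\pm\frac{e_2+e_3}q\Big)=1+\frac{1\pm D}r,\qquad\tfrac13e_2-1-2t\in\partial\rho_b(t).$$

The first pair holds because $r=3q^2$. The left side of the last condition equals $\frac{20}9(x_i-t)$, so it holds too. The objective is strictly convex, which proves the claim. The validation prediction is $D$, so this penalty has zero loss on all $q$ instances.

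Now choose the bits uniformly at random, and let $\mathcal D$ be uniform on the $q$ instances. If $T\le q/2$, a fresh instance is unseen with probability at least $1/2$. Its training data do not depend on its bit, so the learner's expected loss on it is at least $\frac12(1/12)^2=1/288$. For some choice of bits, the expected excess loss is therefore at least $1/576$. $\square$
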